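# Short Backlogs, Shared Rides: The Worst-Case Cost of Indirect Routing in a Circuit Switch

Claude

*Autonomous unpublished manuscript*

## Abstract

With relaying, $k$ configurations of a circuit switch can connect each port to about $2^k$ others. We ask how much of this reach can be aimed at the destinations that actually have traffic. Consider an $n$-port switch with reconfiguration delay $\delta$, unlimited buffers, and at most $d=n^{o(1)}$ packets to and from each port. For every $\delta$, we determine the worst-case time to deliver all packets, up to a factor $1+o(1)$ as $n\to\infty$. In particular, the worst-case number $k$ of configurations needed satisfies
$$\frac1k\sim\frac1d+\frac1{\log_2 n}.$$
At $d\sim\log_2 n$, this is half of what direct routing or an all-to-all schedule needs. Sums of random permutations are asymptotically the hardest demands. The upper bound comes from a schedule in which a circuit is aimed for a few packets and also serves as a random link for many others.

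## 1 Introduction

Optical circuit switches offer data centers high bandwidth, but they stop transmitting whenever their matching of inputs to outputs changes. When queues are short, these pauses dominate the schedule.

Bojja Venkatakrishnan, Alizadeh and Viswanath [1] proposed *indirect routing* as a remedy. A packet may wait at an intermediate port and continue on a later matching. They observed that the set of reachable ports can then double with each matching. However, their simulations on sums of random permutations, using matchings computed for direct routing, show gains of only 10–20%. Could better matchings turn the exponential reach into a large gain on such traffic? More precisely, how long must a window be to clear *every* backlog of $d$ packets per port?

There are two familiar answers. One can aim each circuit at the destination of a packet, which takes $d$ matchings. Or one can ignore the demand and connect all pairs through relays, which takes about $\log_2 n$ matchings. Dividing the packets between these schedules does not help, since the second needs all its matchings however little it carries. We show that the same matchings can do both jobs, and that the two rates of progress add.

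### 1.1 Our Contributions

Write $L=\log_2n$ and let $H$ be the binary entropy function. For $d=n^{o(1)}$ and any delay $\delta$, measured in packet times, we show that the worst-case clearing time is
$$(1+o(1))\min_{0\le p\le1/2}\ \frac{\delta+1+pd}{1/d+H(p)/L}.$$
Roughly, $p$ is the fraction of rounds in which a packet moves. The numerator is the length of a round, and the denominator is the fraction of the work that a round completes.

The result also answers the question about random traffic. Suppose that $k=(\beta+o(1))L$ matchings of unrestricted duration are allowed, with $\beta<1$, and that $k/(1-\beta)\le d=n^{o(1)}$. Then the best indirect schedule beats the best direct one by a factor $1/(1-\beta)+o(1)$. With $o(\log n)$ matchings, there is no first-order gain.

The lower bound is a counting argument of a classical kind. Our main contribution is a schedule that meets it, leading constant included, for every demand and with circuit capacities respected.

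Section 2 gives the model, the main theorem and prior work. Sections 3 and 4 treat the lower and upper bounds, and Section 5 compares the bounds. Proofs are in the Appendix.

## 2 System Model

### 2.1 Switch Model

We use the indirect routing model of [1]. A *schedule* is a sequence of rounds $(\alpha_1,P_1),\dots,(\alpha_k,P_k)$, where $P_r$ is a permutation of the $n$ ports. In round $r$, the circuit from port $y$ to port $P_r(y)$ carries at most $\alpha_r$ packets. The *length* of the schedule is $\sum_r(\alpha_r+\delta)$.

In each round a packet either waits or crosses one circuit. Buffers are unlimited. As in direct routing, a packet must cross at least one circuit, even if its source and destination coincide.

### 2.2 Traffic Demand

A demand of *backlog* $d$ is a nonnegative integer $n\times n$ matrix whose row and column sums are at most $d$. The scheduler knows the demand. The *random demand* is the sum of $d$ independent uniform permutation matrices. It is the equal-weight, noiseless case of the simulation model in [1].

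By König's edge-colouring theorem, any demand of backlog $d$ can be padded with dummy packets to a sum of $d$ permutations. Direct routing therefore clears it in time $d(\delta+1)$.

### 2.3 The Scheduling Problem

Let $W(n,d,\delta)$ be the least length within which every demand of backlog $d$ can be delivered. Logarithms are binary and limits are taken as $n\to\infty$. For real $x\ge1$, put
$$\Phi(x)=\min_{0\le p\le1/2}\frac{\delta+1+px}{1/x+H(p)/L}.\tag{1}$$

**Theorem 1.** *Let $1\le d=n^{o(1)}$, and let $\delta=\delta(n)\ge0$ be arbitrary. Then $W(n,d,\delta)=(1+o(1))\Phi(d)$. With high probability, the random demand needs length $(1-o(1))\Phi(d)$.*

**Corollary 2.** *Suppose that durations are unrestricted.*

*(a) For $1\le d\le n$, the worst-case number of matchings needed for a demand with at most $d$ nonzero entries per row and column is $(1+o(1))\,dL/(d+L)$.*

*(b) Let $k\ge1$, $k/L\to\beta<1$ and $k/(1-\beta)\le d=n^{o(1)}$. With high probability, the largest number of packets of the random demand that $k$ matchings can deliver is $(1+o(1))\,nk/(1-\beta)$. Under direct routing it is $(1+o(1))\,nk$.*

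**Remark.** The model in [1] asks that nonzero entries be at least $2\delta$. We drop this condition, as do the indirect routing experiments there. Under it, cutting the entries into blocks of size $2\delta$ gives a direct schedule within a factor 3 of optimal.

### 2.4 Related Work

For direct routing, the Eclipse algorithm [1] and the algorithm of Schwartz, Singh and Yazdanbod [2] approximate the best throughput on each instance. Indirect routing over given matchings is treated in [1], and two-hop heuristics are studied in [3].

The closest worst-case result is due to Lindermayr, Pruhs, Richa and Wilson [4]. They use rounds of unit length and arbitrarily small entries with row and column sums at most $B$. They obtain makespan $\Theta(\log n)$ for $B\le2$ and $\Theta(B\log n/\log B)$ for $2\le B\le n$. Their hard instance is the dense uniform matrix. Trade-offs for dense all-to-all traffic also appear in [5, 6]. Oblivious designs [7, 8] choose matchings independently of the demand. Proposition 5 below is in that tradition, and [8] also uses random matchings. These works do not address what is gained by aiming multi-hop circuits at a sparse demand.

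Our lower bound adapts the argument of Aggarwal and Vitter [9] for permuting in external memory. There, the better of item-by-item movement and sorting is optimal up to a constant factor. The order of magnitude of (1) is what that analogy predicts. To our knowledge, the schedule that beats both strategies and attains the leading constant is new.

The construction borrows the density condition for nearly tiling a random graph [10, 11], the idea of strongly balanced graphs [12], and Rödl's method of covering in small bites [13].

## 3 Limits of Indirect Routing

A schedule and its routes determine the demand they deliver. A random demand holds about $dL$ bits per port. Each round supplies $L$ bits per port through its matching, and $dH(p)$ bits through the choice of packets that move. This suggests $k(L+dH(p))\ge dL$. The argument also covers partial delivery, which is the throughput objective of [1].

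**Theorem 3.** *Let $d=n^{o(1)}$. With high probability, the following holds for all $\delta\ge0$ and all $x\in[1,d]$ with $xn$ an integer. Every schedule that delivers at least $xn$ packets of the random demand has length at least $(1-o(1))\Phi(x)$. This remains true if packets may be split among routes.*

## 4 Schedules That Meet the Limit

### 4.1 Intuition

Write addresses as pairs of $L/2$-bit strings. Suppose that two packets at one port are bound for $(v_1,v_2)$ and $(v_1',v_2')$. A single circuit to $(v_1,v_2')$ leaves each with only $L/2$ bits to correct.

In general, suppose that a demand-independent *backbone* of matchings can correct $\kappa L$ bits of every packet. Then one aimed circuit should finish the job for $1/(1-\kappa)$ packets. Two obstacles remain.

First, this ratio need not be an integer. We therefore let $g$ packets share a path of $j$ aimed circuits, each boarding and alighting at its own stops.

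Second, the bound leaves no room for a separate backbone. Almost all ports are needed for aimed circuits, and almost all capacity is needed for backbone traffic. We divide the ports into groups and scramble the aimed circuits of each group. These circuits then form a random backbone for the next group.

### 4.2 Two Simpler Schedules

The first schedule disposes of a small set of leftover packets, even when they are concentrated at a few ports.

**Lemma 4.** *Let $B\ge1$ be a power of two. A demand of backlog $d$ with at most $nd/B^2$ packets can be delivered in time $O\big(d+(\delta+1)(\log B+\lceil d/B\rceil)\big)$.*

The second uses a random backbone for almost all packets.

**Proposition 5.** *Let $d=n^{o(1)}$ and $p=p(n)\in(0,1/2]$, with $dH(p)/L$ bounded away from zero. Then*
$$W(n,d,\delta)\le(1+o(1))(\delta+1+pd)\,L/H(p).$$

### 4.3 Rides

The stops of a shared path are $0,\dots,j$. A *role* is an edge $e=(s,s')$ with $s<s'$. It represents a packet that boards at stop $s$ and alights at stop $s'$. The roles must be spread evenly.

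**Lemma 6.** *For real $\rho\ge1$ and integer $j\ge1$, there is a loopless multigraph $F$ on $\{0,\dots,j\}$ with $g=\lfloor\rho j\rfloor$ edges and no isolated vertex, in which every nonempty vertex set $S$ spans at most $\rho(|S|-1)$ edges.*

For each role $e$ of $F$, let $D_e$ be a $\Delta$-regular demand on $[m]$, meaning that all its row and column sums equal $\Delta$. Let $P_1,\dots,P_\ell$ be permutations of $[m]$, and fix a cut $0\le\ell_0\le\ell$. Put $h=\lfloor p\ell\rfloor$. A *word* is an $h$-element set $w\subseteq[\ell]$, and $N=\binom\ell h$ is the number of words.

A *ticket* for role $e$ is a packet $(u,v)$ of $D_e$ together with a word $w$. It has two associated points:

- The *boarding point* $a$ is reached from $u$ by applying in order the $P_r$ with $r\in w$ and $r\le\ell_0$.
- The *alighting point* $b$ is the unique point from which the $P_r$ with $r\in w$ and $r>\ell_0$ lead to $v$.

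The ticket *uses* circuit $(r,y)$ if either journey applies $P_r$ at $y$.

Given further permutations $\varphi_e,\psi_e$ of $[m]$, a *ride* is a sequence $(x_0,\dots,x_j)\in[m]^{j+1}$ with one ticket for each role. The ticket of role $e=(s,s')$ must satisfy
$$\varphi_e(a)=x_s,\qquad\psi_e(b)=x_{s'}.$$

**Lemma 7.** *Fix $\rho,F$ as in Lemma 6, $p\in(0,1/2]$, $\eta\in(0,1/20]$, and $\theta\in(0,1)$ with $\rho(1-\theta)<1$. Let $t,\ell=\Theta(\log m)$, $N\ge m^\theta$ and $\Delta\ge gt/\eta$. Fix the demands $D_e$, and draw all $P_r,\varphi_e,\psi_e$ independently and uniformly. For large $m$, one can select a set of rides of expected size at least $(1-4\eta)mt$ such that:*

*(a) for all $s$ and $y$, at most $t$ rides have $x_s=y$;*

*(b) in each role, no packet is selected twice, and at most $t$ selected packets have any given source or any given destination;*

*(c) in each role, at most $pt$ selected tickets use any given circuit.*

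### 4.4 Algorithm

Suppose that $d/L\to c\in(0,\infty)$, and fix $p\in(0,1/2]$. Put
$$k=\frac1{1/d+H(p)/L},\qquad\kappa=\frac{cH(p)}{1+cH(p)}.$$
Then $k/d\to1-\kappa$ and $kH(p)/L\to\kappa$. Let $1/\eta\ge20$ be an integer. Choose the following constants in order:

- $\rho\ge1$ with $1-\eta\le\rho(1-\kappa)<1$;
- $j$ with $g=\lfloor\rho j\rfloor\ge(1-\eta)\rho(j+1)$, and $F$ from Lemma 6;
- a multiple $I$ of $j$ such that $E=I+2j$ satisfies $I\ge(1-\eta)E$ and $\rho(1-\kappa I/E)<1$;
- $G=g/\eta^2$ and $q=(G+1)(j+1)$.

**Layout.** Arrange the ports in $m=\lfloor n/q\rfloor$ *clusters* of $q$ ports. Set aside all packets that involve the remaining ports. Each cluster has one port in each *layer* $(z,s)$, where $0\le z\le G$ and $0\le s\le j$. There are $E$ *epochs* of $t=\lceil k/E\rceil$ *main rounds*. In a main round, each layer applies its own permutation of the clusters.

**Step 1: split the demand.** The demand between clusters has backlog $qd$. By König's theorem, split it into demands $D_{i,e}$, for $i\in[I]$ and roles $e$, each of backlog $\lceil qd/(gI)\rceil$. Pad each to be $(1+5\eta)Gt$-regular. Appendix B.5 checks that this is possible.

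**Step 2: build the layers.** In main round $r$, layer $(z,s)$ with $s\ge1$ applies $\pi_{z,r}\circ\tau_{z,s,r}$. Layer $(z,0)$ applies $\pi_{z,r-t}^{-1}$, or the identity if $r\le t$.

The $\tau$'s are the aimed permutations, and equal the identity unless assigned below. The *scramblers* $\pi_{z,r}$ are independent and uniform. Draw the $\pi_{0,r}$ first. Then, for $z=1,\dots,G$, do the following for every $i\in[I]$.

1. Take as backbone the layer $(z-1,s)$ with $s\in[j]$ and $s\equiv i\pmod j$, omitting epochs $i,\dots,i+2j-1$. Thus $\ell=It$ and $\ell_0=(i-1)t$.
2. Apply Lemma 7 to the demands $D_{i,e}$, with fresh $\varphi_e,\psi_e$.
3. For each $s\in[j]$, the pairs $(x_{s-1},x_s)$ of the selected rides form a demand of backlog $t$, by (a). Cover it by $t$ permutations. Use these as the $\tau_{z,s,r}$ of epoch $i+2s-2$.
4. Remove the selected packets from each $D_{i,e}$. If its degree was $\Delta$, set aside packets at overfull rows and columns until its backlog is $\Delta-t$. Pad it to be $(\Delta-t)$-regular.

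Draw the scramblers $\pi_{z,r}$ only after all $i$ have been processed for this $z$.

**Step 3: add transfers.** Number the layers modulo $q$. Consider the port permutations that shift the layer number cyclically and act on the cluster by the identity, by some $\varphi_e$, or by some $\psi_e^{-1}$ from Step 2. Insert one *transfer round* for each of them at each of the $E+1$ epoch boundaries.

**Step 4: clean up.** Deliver all unselected packets by Lemma 4.

#### 4.4.1 Guarantee

**Proposition 8.** *If $d/L\to c\in(0,\infty)$ and $p\in(0,1/2]$ is fixed, then*
$$W(n,d,\delta)\le(1+o(1))\frac{\delta+1+pd}{1/d+H(p)/L}.$$

#### 4.4.2 Complexity

The proof of Lemma 7 samples from a list of at most $(\Delta mN)^g$ rides. For fixed $c,p,\eta$, the algorithm therefore runs in randomized polynomial time. The exponent is large, and we do not propose it as a practical scheduler.

## 5 Evaluation

We compare the asymptotic bounds and report no simulations. When $\delta\gg d$, the worst-case lengths in units of $\delta L$ are as follows.

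| $d/L$ | 1/2 | 1 | 2 | 4 |
|---|---|---|---|---|
| Direct routing | 1/2 | 1 | 2 | 4 |
| Backbone (Proposition 5) | 1 | 1 | 1 | 1 |
| Optimum (Theorem 1) | 1/3 | 1/2 | 2/3 | 4/5 |

A gain persists when transmission time is significant. If $d$ and $\delta$ are both $\Theta(L)$, then $\Phi(d)$ is below both baselines by a constant factor. Against the backbone, this is due to the term $1/d$ in (1). Against direct routing, it holds because $H(p)/p\to\infty$ as $p\to0$.

## 6 Final Remarks

For backlogs of size $n^{o(1)}$, the choice of circuits and the choice of routes make additive progress, and both can be used in full. Our result does not cover backlogs polynomial in $n$, where routes may have a bounded number of hops. It also does not give instance-by-instance guarantees for the joint optimization problem of [1]. Whether a simple form of ride sharing helps at a few hundred ports remains open.

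## Appendix A: Lower Bound – Proofs

### A.1 Proof of Theorem 3

Fix $x$, an integer $k\le d$, and an integer $J$ with $xn\le J\le xnk$. Put $p_1=J/(xnk)$. We bound the probability that some $k$ matchings give some $xn$ packets routes with $J$ hops in total.

Name a packet by its source and the index of its permutation. There are at most $n^{nk}$ choices of matchings, at most $\binom{nd}{nx}\le(ed)^{xn}$ choices of packets, and at most $\binom{xnk}{J}\le2^{xnkH(p_1)}$ choices of the rounds in which they move.

These choices determine the destinations of the chosen packets. A uniform permutation takes $s$ prescribed values with probability at most $(n-s)!/n!\le(e/n)^s$. The probability in question is therefore at most
$$2^{\,n[kL+xkH(p_1)-x(L-\log(e^2d))]}.$$
There are at most $n^2d^4$ triples $(x,k,J)$. So with high probability, every triple that occurs satisfies
$$k\big(L+xH(p_1)\big)\ge x\big(L-\log(2e^2d)\big)=(1-o(1))xL.\tag{2}$$

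Now take a schedule with $k$ rounds that delivers a total amount of at least $xn$. Choose the $xn$ packets whose shortest routes through its matchings have the fewest hops, and let $J\ge xn$ be their total hop count. Even with splitting, the circuits carry total volume at least $J$. Hence the length is at least $k\delta+J/n$.

If $k\ge x$, this is at least $x(\delta+1)\ge\Phi(x)$. Otherwise (2) applies, and $p_1\ge1/k>1/x$. Put $p=\min(p_1-1/x,\,1/2)$. Subadditivity of $H$ gives
$$xH(p_1)\le xH(p)+xH(1/x)\le xH(p)+\log(ed).$$
Thus (2) yields $k\ge(1-o(1))/(1/x+H(p)/L)$. The length is at least
$$k(\delta+p_1x)\ge k(\delta+1+px)\ge(1-o(1))\Phi(x).\qquad\square$$

## Appendix B: Schedules – Proofs

We use twice the following elementary bound, valid for any nonnegative random variable $Y$:
$$\mathbb E\big[Y\,\mathbf 1\{Y>(1+\eta)\mathbb EY\}\big]\le(1+1/\eta)\,\mathbb E|Y-\mathbb EY|.\tag{3}$$

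### B.1 Proof of Lemma 4

Call a source heavy if it has more than $d/B$ packets. At most $n/B$ sources are heavy. We can therefore form disjoint teams of $B$ ports, each containing exactly one heavy source.

By repeated halving, the heavy sources spread their packets evenly over their teams in $\log B$ rounds. Round $r$ has duration at most $\lceil d/2^r\rceil$. Afterwards each port holds at most $2\lceil d/B\rceil$ packets.

Plan the time-reversed procedure for heavy destinations, to be run at the end. The demand between these two phases has backlog $2\lceil d/B\rceil$, and we route it directly. $\square$

### B.2 Proof of Proposition 5

Put $k_0=L/H(p)$ and $\zeta=d/k_0$. By assumption $\zeta$ is bounded away from zero, so $L\le k_0=O(d)$. From $H(p)\le2\sqrt p$ we get $p\ge n^{-o(1)}$. Therefore $pk_0\ge L/\log(e/p)\to\infty$.

Fix a small $\eta>0$, and let $k=\lceil(1+2\eta)k_0\rceil$, $h=\lfloor pk\rfloor$ and $p'=h/k\sim p$. For large $n$,
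$$\nu:=\frac1n\binom kh\ge\frac{2^{kH(p')}}{n(k+1)}\ge n^\eta.$$
Pad the demand to a sum of permutations $\sigma_1,\dots,\sigma_d$. Draw $P_1,\dots,P_k$ independently and uniformly. Words are now the $h$-element subsets of $[k]$.

*Routes of a packet.* A given word delivers a given packet with probability $1/n$. These events are pairwise independent over words. Indeed, for $w\ne w'$, choose $r^*\in w\setminus w'$ and condition on every permutation except $P_{r^*}$. This decides the event for $w'$, while the event for $w$ still has probability $1/n$.

The number of delivering words thus has mean $\nu$ and variance at most $\nu$. Set aside the packets with fewer than $(1-\eta)\nu$ such words. Their expected fraction is $O(1/\nu)$.

*Routes through a circuit.* Fix a circuit $(r,y)$. Each word containing $r$ determines one path through it. For fixed $i$, this path joins some $u$ to $\sigma_i(u)$ with probability $1/n$. The same conditioning shows pairwise independence over words.

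Let $Y$ count the pairs (packet, delivering word) that use the circuit. Summing over $i$ gives $\mathbb EY=p'd\nu$ and $\mathbb E|Y-\mathbb EY|\le d\sqrt\nu$. Call the circuit *crowded* if $Y>(1+\eta)p'd\nu$.

*Routing.* Each remaining packet independently picks a uniform delivering word. Set aside all packets that use a crowded circuit. By (3), their expected number is $O(knd/\sqrt\nu)$.

On any other circuit, the load is a sum of independent indicators with mean at most $(1+3\eta)pd$. Give each round duration $\lceil(1+4\eta)pd\rceil$, and set aside all packets on overloaded circuits. By the Chernoff bound, their expected number is $O(knpd)\,e^{-\Omega(pd)}$.

Since $pd=\zeta pk_0$ and $\zeta\le d$, the expected fraction of packets set aside is at most
$$n^{-\Omega(1)}+O(pk_0)\,e^{-\Omega(\zeta pk_0)}=o(\zeta^{-2}).$$
Let $B\ge1$ be the least power of two that is at least $\zeta/\eta$. Then $B=O(\zeta)$, so Lemma 4 applies to some outcome. It costs
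$$O\big(d+(\delta+1)(\log B+\eta k_0+1)\big).$$
Here $d=o(k_0pd)$ and $\log B=o(k_0)$. The total length is $(1+O(\eta)+o(1))k_0(\delta+1+pd)$, and $\eta$ was arbitrary. $\square$

### B.3 Proof of Lemma 6

Let $f=\rho-\lfloor\rho\rfloor$. For each $s\in[j]$, take $\lfloor\rho\rfloor$ *path edges* $(s-1,s)$ and $\lfloor fs\rfloor-\lfloor f(s-1)\rfloor$ *chords* $(0,s)$. This gives $\lfloor\rho j\rfloor$ edges.

If $0\notin S$, then $S$ spans only path edges, and the bound is clear. Otherwise, split $S$ into maximal runs of consecutive integers. The run $\{0,\dots,y\}$ spans at most $\rho y$ edges. Any other run, with $y$ vertices, contributes $\lfloor\rho\rfloor(y-1)$ path edges and at most $fy+1$ chords. This is at most $\rho y$ in total. Summing over runs proves the claim. $\square$

### B.4 Proof of Lemma 7

Let $\Omega_e$ be the set of the $\Delta mN$ tickets of role $e$, with uniform probability measure $\mu$. Put $p'=h/\ell$. We define three kinds of *cells* $A\subseteq\Omega_e$, each with a quota.

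| Cell | Tickets it contains | $\mu(A)$ | Quota |
|---|---|---|---|
| Point | one specified point among $u,v,a,b$ equals a given $y$ | $1/m$ | $t$ |
| Circuit | a given circuit is used | $p'/m$ | $pt$ |
| Packet | the packet is a given one | $1/(\Delta m)$ | $1$ |

The measures are exact for every backbone, because $D_e$ is regular and each word acts by bijections. A set of rides that respects all quotas satisfies (a)–(c). We show that rides are spread almost evenly over cells, and then sample them.

**Collisions.** Fix the backbone. For $A\subseteq\Omega_e$, let $K(A)$ be the probability that two independent uniform tickets of $A$ have the same pair $(a,b)$. We claim that, averaging over the backbone, every cell satisfies
$$\mathbb EK(A)\le\frac1{p'N}+\frac1m=O(m^{-\theta}).\tag{4}$$

Write $D_e$ as a sum of permutations $\sigma_1,\dots,\sigma_\Delta$. View a ticket as a chain of bijections
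$$b\longrightarrow v\xrightarrow{\ \sigma_i^{-1}\ }u\longrightarrow a,$$
in which each $P_r$ with $r\in w$ occurs once. A cell fixes one point of this chain. Its tickets are then parametrized by the pairs $(i,w)$ in a product set. This set does not depend on the backbone, and it allows at least $p'N$ words.

The two words coincide with probability at most $1/(p'N)$. For $w\ne w'$, choose $r^*\in w\setminus w'$ and condition on all backbone permutations except $P_{r^*}$. The second chain is now determined. In the first chain, the end that $P_{r^*}$ separates from the fixed point is uniform on $[m]$. This proves (4).

Splitting $\Omega_e$ by boarding point also gives $\mathbb EK(\Omega_e)=O(m^{-1-\theta})$.

Choose $\gamma>0$ with $\rho(1-\theta+\gamma)\le1-\gamma$, and put $\lambda=m^{1-\theta+\gamma}$. For a given cell $A\subseteq\Omega_e$, Markov's inequality shows that with probability $1-O(m^{-\gamma})$,
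$$K(A)\le\lambda/m\quad\text{and}\quad K(\Omega_f)\le\lambda/m^2\ \text{ for all roles }f.\tag{5}$$

**Second moment.** Give every ride weight $m^{2g-j-1}/(\Delta mN)^g$. Write the total weight of the rides whose role-$e$ ticket lies in $A$ as $\mu(A)Y_A$.

Equivalently, $Y_A$ is $m^{2g}$ times the probability that a uniform sequence $x$, a uniform ticket of $A$, and uniform tickets of the other roles form a ride. Fix the backbone and take expectations over the $\varphi_f,\psi_f$. Then $\mathbb EY_A=1$.

Assume (5). To compute $\mathbb EY_A^2$, take two independent such samples, and let $S=\{s:x_s=x_s'\}$. A given set $S$ occurs with probability at most $m^{-|S|}$.

For a role $f$, let $i_f\in\{0,1,2\}$ be the number of its ends in $S$. Let $Q_f(S)$ be the probability that its two tickets agree at exactly those ends, comparing boarding points at the first end and alighting points at the second.

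A uniform permutation sends one point to a prescribed image with probability $1/m$. It sends two distinct points to distinct prescribed images with probability $1/(m(m-1))$. Independence over roles therefore gives
$$\mathbb EY_A^2\le\big(1+O(1/m)\big)\sum_Sm^{-|S|}\prod_fm^{i_f}Q_f(S).\tag{6}$$

For $f\ne e$, the boarding and alighting points are each uniform. So the factor $m^{i_f}Q_f(S)$ is at most $1$ if $i_f\le1$, and at most $\lambda$ if $i_f=2$, by (5). For $f=e$, the same bounds hold with an extra factor $m$. The terms of (6) fall into three classes.

- If $S$ is empty or is a single end of $e$, the term is at most $Q_e(S)$. These three probabilities belong to disjoint events, so they sum to at most $1$.
- If $S$ is any other singleton, the term is at most $1/m$.
- If $|S|\ge2$, Lemma 6 bounds the term by $m^{1-|S|}\lambda^{\rho(|S|-1)}\le m^{-\gamma}$.

There are only constantly many sets $S$. Hence $Y_A$ has variance $O(m^{-\gamma})$ for every backbone satisfying (5). For any other backbone, $\mathbb E|Y_A-1|\le2$. Averaging over backbones gives, uniformly in $A$,
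$$\mathbb E|Y_A-1|=O(m^{-\gamma/2}).\tag{7}$$

**Sampling.** Let $M=(1-2\eta)mt$. Independently for each ride, take a Poisson number of copies with mean $M$ times its weight. The expected total is $M$. Delete every sampled ride that has a ticket in a cell whose quota is exceeded.

Given all permutations, the count $X$ in a cell $A$ is Poisson with mean $\Lambda=M\mu(A)Y_A$. If its quota is $Q$, the expected number of deletions charged to it is
$$\mathbb E[X\mathbf 1\{X>Q\}]=\Lambda\Pr(X>Q-1).$$
By (3) and (7), the outcomes with $Y_A>1+\eta$ contribute $M\mu(A)\,O(m^{-\gamma/2})$ in expectation. For the other outcomes there are two cases.

- In a point or circuit cell, $\Lambda\le(1-\eta)Q$ and $Q=\Theta(\log m)$. So $\Pr(X>Q-1)=m^{-\Omega(1)}$.
- In a packet cell, $\Pr(X>0)\le\Lambda\le t/\Delta\le\eta/g$.

Summed over all roles, the point, circuit and packet cells have total measure $4g$, $gh$ and $g$, respectively. The expected number of deletions is therefore at most $(\eta+o(1))M$. At least $(1-4\eta)mt$ rides remain in expectation. $\square$

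### B.5 Proof of Proposition 8

**The algorithm is well defined.** Since $Et\sim k\sim(1-\kappa)d$,
$$\frac{qd}{gI}\sim\chi\,(G+1)t,\qquad\text{where }\chi=\frac{(j+1)E}{gI(1-\kappa)}\in\big[1,(1-\eta)^{-3}\big].\tag{8}$$
We have $(1-\eta)^{-3}(G+1)\le(1+4\eta)(G+1)<(1+5\eta)G$. So the padding in Step 1 is possible for large $n$. Throughout Step 2, the degree is at least $5\eta Gt\ge gt/\eta$.

Also, $N=m^{\kappa I/E+o(1)}$. Any constant $\theta$ sufficiently close to $\kappa I/E$ from below meets the conditions of Lemma 7.

Finally, condition on everything chosen before the scramblers $\pi_{z-1,r}$. This fixes the demands used at stage $z$ and all the $\tau_{z-1,s,r}$. For each fixed $s$, the permutations $\pi_{z-1,r}\circ\tau_{z-1,s,r}$ are then independent and uniform as $r$ varies. Every call to Lemma 7 is thus valid. Different calls are dependent, but we only add expectations.

**Selected packets arrive.** Consider a packet of role $e=(s,s')$ selected in call $(z,i)$. At the first boundary it enters its backbone layer. It follows its word through epoch $i-1$, reaching cluster $a$. A transfer takes it to cluster $\varphi_e(a)=x_s$. If $i=1$, these two transfers are combined.

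For $s''=s+1,\dots,s'$, it then makes two hops.

1. In epoch $i+2s''-2$ it uses layer $(z,s'')$, in the round $r$ assigned to its ride. This takes it from $x_{s''-1}$ to $\pi_{z,r}(x_{s''})$.
2. In round $r+t$ it uses layer $(z,0)$, which takes it to $x_{s''}$.

All changes of layer occur at epoch boundaries. After epoch $i+2j-1$, a transfer takes it to cluster $\psi_e^{-1}(x_{s'})=b$ in its backbone layer. The rest of its word leads to its destination cluster, and a final transfer leads to its destination port.

**Capacities suffice.** In a main round, a circuit in layer $(z,0)$ carries at most $jg$ packets. A circuit in any other layer carries at most $g$ packets of its own ride. It also serves as backbone for at most $I/j$ calls. By (c), these add at most
$$(I/j)\,g\,pt\le\rho\,p\,Et=\big(\rho(1-\kappa)+o(1)\big)pd$$
packets. Since $\rho(1-\kappa)<1$, duration $\lfloor pd\rfloor$ suffices for large $n$. The main rounds take time at most $(1+o(1))k(\delta+pd)$.

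There are $O(1)$ transfer rounds. At the first and last boundaries, at most $qd$ packets move from any cluster. At the other boundaries, only boarding, riding and alighting packets move. By (a) and the bound of $g$ riders per aimed circuit, there are $O(t)$ of these per cluster. The transfers therefore take time $O(\delta+d)=o(k(\delta+pd))$.

**Few packets are left.** Suppose that a call selects $R$ rides. By (b), after their removal the rows of $D_{i,e}$ exceed $\Delta-t$ by exactly $mt-R$ in total. The same holds for the columns. So at most $2(mt-R)$ packets per role are set aside, which is at most $8\eta mt$ in expectation.

After stage $G$, each $D_{i,e}$ has $5\eta Gtm$ packets. At most $2qd$ packets involve ports outside the clusters. By (8), the expected number of unselected packets is at most
$$13\eta\,gIGtm+2qd\le14\eta\,nd$$
for large $n$. Fix an outcome that meets this bound. Apply Lemma 4 with the largest power of two $B\le(14\eta)^{-1/2}$.

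Since $d=\Theta(k)$, this costs $(O(\sqrt\eta)+o(1))\,k(\delta+1+pd)$. The constant in $O(\sqrt\eta)$ depends only on $c$ and $p$. As $\eta$ can be arbitrarily small, the proposition follows. $\square$

## Appendix C: Main Results – Proofs

### C.1 Proof of Theorem 1

The lower bound is Theorem 3 with $x=d$. For the upper bound, let $p=p(n)$ attain the minimum in (1), and put $\zeta=dH(p)/L$. Then
$$\Phi(d)=\frac{d(\delta+1+pd)}{1+\zeta}.$$
It suffices to prove the bound along subsequences on which $p\to p_0\in[0,1/2]$ and $\zeta\to\zeta_0\in[0,\infty]$.

If $\zeta_0=0$, use direct routing. If $\zeta_0=\infty$, use Proposition 5. If $0<\zeta_0<\infty$ and $p_0>0$, use Proposition 8 with $p_0$.

In the remaining case, $0<\zeta_0<\infty$ and $p\to0$. Now $\Phi(d)$ is a weighted average of $d(\delta+1)$ and $pd^2/\zeta$, with weights $1$ and $\zeta$. It is therefore at least the smaller of the two. Direct routing attains the first.

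For the second, fix a constant $C>1$ and note that $H(Cp)\sim CH(p)$. Proposition 5 with $Cp$ gives length
$$(1+o(1))\left(\frac{pd^2}\zeta+\frac{d(\delta+1)}{C\zeta}\right).$$
Since $d(\delta+1)\le(1+\zeta)\Phi(d)$, the better of the two schedules has length at most $(1+O(1/C)+o(1))\Phi(d)$. Let $C\to\infty$. $\square$

### C.2 Proof of Corollary 2

(a) With unrestricted durations, only the support of the demand matters. The supports in question are exactly those of demands of backlog $d$.

Suppose first that $d\le L^2$, and take $\delta=n^2d$. No round needs duration more than $nd$, so $k$ rounds take time $(1+o(1))k\delta$. Also $\Phi(d)\sim\delta\,dL/(d+L)$. Theorem 1 now gives the claim.

For $d>L^2$, monotonicity gives the lower bound $(1-o(1))L$. The identity and the cyclic shifts by powers of two connect all pairs in $\lceil L\rceil+1$ rounds.

(b) If $xn\ge n$ packets are delivered, then (2) and $H\le1$ give $x(L-k-o(L))\le kL$. This is the upper bound.

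For $\beta=0$, direct routing attains it. For $\beta>0$, fix $\varepsilon\in(0,1)$ and keep $d'=\lfloor(1-\varepsilon)k/(1-\beta)\rfloor$ of the permutations. Then $d'L/(d'+L)$ is below $k$ by a constant factor. By (a), $k$ matchings deliver all $nd'$ of these packets. Let $\varepsilon\to0$.

Direct routing can always deliver $nk$ packets, and it serves at most $nk$ distinct source–destination pairs. The expected number of pairs of packets with the same source and destination is $\binom d2=o(n)$. So with high probability its optimum is $(1+o(1))nk$. $\square$
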